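# A Sharp High-Dimensional Threshold for the Minimaxity of AIC-Optimized Multivariate Generalized Ridge Regression under Normality

Claude

*Autonomous unpublished manuscript*

### Abstract

The $k$ ridge parameters of a multivariate generalized ridge regression are usually chosen by minimizing a model selection criterion. We study when the resulting estimator improves on least squares, for normal errors with an unknown covariance matrix and the standardized prediction loss. Let there be $p$ responses and $n>k+p$ observations. Generalized cross-validation, like $C_p$, gives a minimax estimator if and only if $p\ge4$. For AIC the answer depends on $kp/n$. Let $p\to\infty$ and $(k+p)/n\to0$. If $\limsup kp/n<3\sqrt3/2$, the AIC-optimized estimator eventually has smaller risk than least squares at every parameter value. If $\liminf kp/n>3\sqrt3/2$, it is eventually not minimax. If $kp/n\to\infty$, its maximum risk is $\exp\{(1+o(1))kp/n\}$ times that of least squares. The lower bounds hold for every stationary point of AIC. In finite samples, global minimization of the analogous criterion based on Pillai's trace has unbounded risk whenever $2kp>n$.

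**Key words:** AIC, Generalized ridge regression, Minimaxity, Model selection criterion, Multivariate analysis, Phase transition.

## 1. Introduction

Let $Y$ be an $n\times p$ matrix of responses and $X$ a centered $n\times k$ design matrix of rank $k$, where $n>k+p$. We work with the normal multivariate linear regression model

$$Y=1_n\mu'+X\Xi+\mathcal E, \tag{1.1}$$

in which the rows of $\mathcal E$ are independent $N_p(0,\Sigma)$ vectors and $\Sigma$ is unknown and positive definite. The risk of an estimator $\hat\Xi$ is

$$R=\mathrm E\left[\operatorname{tr}\left\{(\hat\Xi-\Xi)'X'X(\hat\Xi-\Xi)\Sigma^{-1}\right\}\right]. \tag{1.2}$$

The least squares (LS) estimator is minimax, with constant risk $kp$.

The generalized ridge regression of Hoerl & Kennard (1970) shrinks the LS estimator with one ridge parameter for each principal component. Yanagihara *et al.* (2009) and Nagai *et al.* (2012) developed the multivariate generalized ridge (MGR) regression and optimized its parameters by $C_p$-type criteria. For $p=1$, Yanagihara (2018) solved the minimization of the generalized cross-validation (GCV) criterion, and Ohishi *et al.* (2020) treated a wide class of model selection criteria (MSCs).

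Ohishi (2020) carried this work over to MGR regression and classified MSCs by the distance that measures the fit. The $C_p$ and GCV criteria use the Lawley–Hotelling (LH) distance. AIC and the generalized information criterion (GIC) use the likelihood ratio (LR) distance. Further choices are the Bartlett–Nanda–Pillai (BNP) and maximum likelihood (ML) distances. The last three distances re-estimate $\Sigma$ from the shrunken fit, and Ohishi (2020) argued that they are therefore more stable when $k$ is large.

The purpose of all these methods is to improve on the LS estimator, but the evidence for this is mostly numerical. The closest theoretical result is Theorem 2 of Mori & Suzuki (2018). It proves dominance for MGR estimators that apply the James–Stein factor (James & Stein, 1961), with a fixed constant, to each principal component. Together with the argument of Baranchik (1970), this settles the $C_p$ criterion. It does not reach AIC, whose minimizer has no closed form, couples all components, and can jump as the data vary. Jumps contribute to the risk and obstruct the usual application of the identity of Stein (1981); see Mikkelsen & Hansen (2018) and Tibshirani & Rosset (2019).

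For variable selection, AIC can be consistent when $p$ grows with $n$ (Fujikoshi *et al.*, 2014; Yanagihara *et al.*, 2015; Bai *et al.*, 2022). That literature also shows that a log-determinant responds slowly to an omitted signal, so that a heavy penalty can cause underfitting. It concerns selection probabilities rather than the risk of optimized ridge estimators.

In this paper, we show that the safety of AIC is governed by

$$\kappa=kp/n,$$

the number of regression coefficients per observation. When $p\to\infty$ and $(k+p)/n\to0$, exact dominance over the LS estimator holds below $\kappa=3\sqrt3/2$ and fails above it. As $\kappa\to\infty$ in this regime, the maximum relative risk is $e^{(1+o(1))\kappa}$. In contrast, the GCV criterion is minimax in all dimensions with $p\ge4$. Thus, in terms of maximum risk, re-estimating $\Sigma$ is harmful in the large models for which it was intended. The proof of dominance rests on a Stein-type inequality that needs no continuity. It uses a transformation that stretches one principal component and the residual variance in its direction at the same time.

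Section 2 fixes the notation. Section 3 gives the inequality and applies it to the LH-distance. Section 4 contains the main results, which concern the LR-distance. Section 5 treats other distances in finite samples. The proofs are collected in the Appendix.

## 2. Preliminaries

Write $X=P_1D^{1/2}Q'$, where $P_1'P_1=I_k$, $Q$ is orthogonal and $D$ is the diagonal matrix of eigenvalues of $X'X$. Put

$$Z=(z_1,\dots,z_k)'=P_1'Y,\quad \Gamma=(\gamma_1,\dots,\gamma_k)'=D^{1/2}Q'\Xi,\quad U=(u_1,\dots,u_k)'=Z-\Gamma,$$

$$m=n-k-1,\quad \nu=n-k-p,\quad c=p/n.$$

Let $W$ be the residual sum of squares and products matrix of the LS fit. Then $u_1,\dots,u_k\sim N_p(0,\Sigma)$ and $W\sim W_p(m,\Sigma)$ are independent. We restrict the data to the set of probability one on which $W$ is positive definite and every $z_j$ is nonzero.

In the parametrization of Ohishi (2020), the MGR estimator is

$$\hat\Xi_\delta=Q(I_k-\Delta)D^{-1/2}Z,\qquad \Delta=\operatorname{diag}(\delta_1,\dots,\delta_k),\quad \delta\in[0,1]^k.$$

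Define

$$B_\delta=Z'\Delta^2Z,\quad B_\delta^*=W^{-1/2}B_\delta W^{-1/2},\quad V_\delta=W+B_\delta,\quad \mathrm{df}(\delta)=p\Big(1+k-\sum_j\delta_j\Big).$$

Up to constants that do not affect the minimizers, the criteria are

$$C_p(\delta)=m\operatorname{tr}B_\delta^*+2\,\mathrm{df}(\delta),\qquad \mathrm{GCV}(\delta)=\frac{p+\operatorname{tr}B_\delta^*}{\{1-\mathrm{df}(\delta)/np\}^2},$$

$$\mathrm{GIC}(\delta)=n\log|I_p+B_\delta^*|+\alpha\,\mathrm{df}(\delta).$$

AIC is the case $\alpha=2$. We write $\beta=\alpha/2$, $t_1=c\sum_j\delta_j$ and $t_2=c\sum_j\delta_j^2$.

**Definition 1. (Maximum relative risk)** A *rule* is a measurable function $\delta=\delta(Z,W)$ with values in $[0,1]^k$. Its maximum relative risk is $\mathrm{MRR}=\sup_{\Xi,\Sigma}R/(kp)$. The rule *dominates* the LS estimator if $R<kp$ for all $(\Xi,\Sigma)$.

A rule is minimax if and only if $\mathrm{MRR}\le1$. All criteria in this paper are invariant under nonsingular linear transformations of the responses, and all results hold however ties are broken. Hence we take $\Sigma=I_p$ from now on. Then $R=\mathrm E\|U-\Delta Z\|_F^2$, and

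$$R-kp=\sum_{j=1}^k\left(\mathrm E[\delta_j^2\|z_j\|^2]-2\,\mathrm E[\delta_jz_j'u_j]\right). \tag{2.1}$$

Here $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. The Loewner order is denoted by $\preceq$, and $e_1$ is the first coordinate vector. Since $\Gamma$ ranges over all $k\times p$ matrices, the results do not depend on the design.

For a given index $j$, put

$$\omega_j=\frac{z_j}{\|z_j\|},\qquad \chi_j=\frac1{\omega_j'W^{-1}\omega_j},\qquad W_j=W-\chi_j\omega_j\omega_j'.$$

We use three standard facts.

(F1) The variable $\chi_j$ has the $\chi^2_\nu$ distribution and is independent of $(Z,W_j)$. The law of $W_j$ given $Z$ depends only on $\omega_j$. This is the Schur complement theorem for Wishart matrices (Muirhead, 1982, Theorem 3.2.10), in a basis that begins with $\omega_j$.

(F2) The largest singular value of an $a\times b$ standard normal matrix exceeds $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$. If $a\ge b$, the same bound holds for the probability that the smallest is below $\sqrt a-\sqrt b-x$ (Davidson & Szarek, 2001, Theorem II.13).

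(F3) For $x>0$, $\mathrm P(\chi_a^2\le a-x)\le e^{-x^2/(4a)}$ and $\mathrm P(\chi_a^2\ge a+2\sqrt{ax}+2x)\le e^{-x}$ (Laurent & Massart, 2000, Lemma 1).

## 3. Minimaxity under the LH-distance

For $A\ge0$ and $s\ge1$, let $T_{j,s}^A$ be the transformation of the data

$$(z_j,\chi_j)\longmapsto(sz_j,\;s^A\chi_j),$$

which leaves $W_j$ and the other rows of $Z$ unchanged. The following inequality is proved in Appendix A.1.

**Lemma 1.** *If a rule satisfies $\delta_j\circ T_{j,s}^A\ge s^{-2}\delta_j$ for all $s>1$, then*

$$\mathrm E[\delta_jz_j'u_j]\ge(p-2)\,\mathrm E[\delta_j]-\frac A2\,\mathrm E[\delta_j(\chi_j-\nu)].$$

For $A=0$, the hypothesis is the monotonicity condition of Baranchik (1970). This case suffices for the LH-distance.

Let $q_j=z_j'W^{-1}z_j$. The $C_p$ and GCV minimizers are both of the form $\delta_j=\min\{1,\lambda/q_j\}$ (Ohishi, 2020, Section 3.1). For $C_p$ we have $\lambda=p/m$. For GCV the first-order conditions give $\lambda=(p+\sum_lq_l\delta_l^2)/(m+\sum_l\delta_l)$, so $\lambda$ is the unique root of

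$$m\lambda+\sum_{l=1}^k(\lambda-q_l)_+=p. \tag{3.1}$$

These forms lead to the next theorem (see Appendix A.2).

**Theorem 1.** *Let $n>k+p$. The $C_p$ and GCV minimizers dominate the LS estimator if $p\ge4$, and are not minimax if $p\le3$.*

As noted in Section 1, the $C_p$ part is essentially known. The GCV part follows from the monotonicity of (3.1) by an argument like that of Strawderman (1973). The theorem is the benchmark for the next section, because it places no further restriction on $kp/n$.

## 4. Phase Transition under the LR-distance

### 4.1. Risk Inequality for the GIC Minimization Method

The first-order conditions for minimizing the GIC on $[0,1]^k$ are

$$\delta_j=\zeta_j(\delta):=\min\left\{1,\frac{\beta c}{z_j'V_\delta^{-1}z_j}\right\}\qquad(j=1,\dots,k). \tag{4.1}$$

The map $\zeta$ is the iterative function (4.5) of Ohishi (2020). It is continuous and order preserving, so its iterates from $0_k$ increase to the smallest solution of (4.1).

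**Definition 2. (Classes of rules)** A *stationary rule* is a rule that always satisfies (4.1). A *GIC rule* is either a rule that always minimizes the GIC globally, or the limit of the iteration of $\zeta$ from $0_k$.

Stationary rules include the GIC rules, all local minimizers, and limits of the iteration from any initial vector. Put $\psi(x)=x/(1+x)$.

**Lemma 2.** *Every solution of (4.1) satisfies $\operatorname{tr}\psi(B_\delta^*)\le\beta t_1$. Every GIC rule satisfies $\operatorname{tr}B_\delta^*\le e^{\alpha\kappa}-1$.*

Indeed, $\operatorname{tr}\psi(B_\delta^*)=\sum_j\delta_j^2z_j'V_\delta^{-1}z_j$, which gives the first claim. Comparing a global minimizer with $0_k$ gives

$$\log|I_p+B_\delta^*|\le\alpha t_1\le\alpha\kappa. \tag{4.2}$$

This proves the second claim for global minimizers, and the smallest solution of (4.1) lies below them.

By Lemma 2, a GIC rule satisfies $V_\delta\preceq LW$ with the constant $L=e^{\alpha\kappa}$. If $\beta\kappa<1$, we may also take $L=(1-\beta\kappa)^{-1}$. For any constant $L$ with this property, (4.1) gives

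$$\delta_j^0\le\delta_j\le L\delta_j^0,\qquad \delta_j\|z_j\|^2\le\beta Lc\chi_j,\qquad\text{where }\ \delta_j^0=\min\left\{1,\frac{\beta c\chi_j}{\|z_j\|^2}\right\}. \tag{4.3}$$

The key observation is that a GIC rule is monotone in the sense of Lemma 1, even across jumps (see Appendix A.3).

**Lemma 3.** *A GIC rule satisfies the hypothesis of Lemma 1 for every $j$, with $A=2\beta Lc$.*

This bounds the whole cost of optimizing the ridge parameters, and it yields a first dominance result. Both statements are proved in Appendix A.4.

**Proposition 1.** *If $p\ge3$, a GIC rule satisfies*

$$\mathrm E[\delta_jz_j'u_j]\ge\left(p-2-\beta L^2p\sqrt{2/n}\right)\mathrm E[\delta_j].$$

**Corollary 1.** *Let $\beta\kappa<1$ and $L=(1-\beta\kappa)^{-1}$. A GIC rule dominates the LS estimator if $\beta Lp(1+3L\sqrt{2/n})\le2(p-2)$. For AIC, this holds whenever $p\ge5$ and $n\ge\max\{20kp,1200\}$.*

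### 4.2. The Threshold for Minimaxity

For $2\le\alpha<4$, define

$$\kappa_\alpha=\frac{2-\beta}{\max_{0\le d\le1}d(\beta-d)(2-d)}. \tag{4.4}$$

For AIC, the maximum is attained at $d=1-1/\sqrt3$, and $\kappa_2=3\sqrt3/2\approx2.598$. Our main theorem is proved in Appendices A.5 and A.6.

**Theorem 2.** *Fix $2\le\alpha<4$, and let $p\to\infty$ and $(k+p)/n\to0$.*

(1) *If $\limsup\kappa<\kappa_\alpha$, then for all large $n$, every GIC rule dominates the LS estimator.*

(2) *If $\liminf\kappa>\kappa_\alpha$, then for all large $n$, no stationary rule is minimax. Each has $R>kp$ at some $\Xi$ of rank one.*

Part (1) is an exact risk inequality. The sample size from which it holds does not depend on $(\Xi,\Sigma)$.

The constant has the following informal explanation. Suppose that $\gamma_j=\sqrt{\theta p}\,e_1$ and $\delta_j=d$ for all $j$. Up to a constant, $\mathrm{GIC}/n$ is then close to

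$$\kappa(d^2-\alpha d)+\log(1+\kappa\theta d^2),$$

while the relative loss is close to $(1-d)^2+\theta d^2$. The discarded noise is spread over many directions and is charged linearly. The discarded signal lies in one direction and is charged only logarithmically. The number $\kappa_\alpha$ is the smallest $\kappa$ at which a stationary $d>0$ can have relative loss one. Part (1) shows that no other signal causes failure earlier, whatever its rank or size.

### 4.3. Exponential Growth of the Maximum Risk

Far above the threshold, the failure is exponentially large (see Appendix A.7).

**Theorem 3.** *Fix $\alpha\ge2$ and let $\kappa\to\infty$.*

(1) *If $\limsup(k+p)/n<1$, then $\liminf\kappa^{-1}\log\mathrm{MRR}>0$ for every stationary rule, and $\limsup\kappa^{-1}\log\mathrm{MRR}\le\alpha$ for every GIC rule.*

(2) *If $(k+p)/n\to0$, then $\liminf\kappa^{-1}\log\mathrm{MRR}\ge\alpha-1$ for every stationary rule, and every GIC rule satisfies*

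$$\mathrm{MRR}=\exp\left\{(\alpha-1+o(1))\frac{kp}{n}\right\}.$$

Under the conditions of (1), the maximum relative risk is therefore exponential in $p$ when $k$ is proportional to $n$. No choice of initial vector or local minimizer avoids this.

The lower bound uses a signal of rank one whose principal components have geometrically spaced sizes. Discarding the weak components inflates the estimated variance in the direction of the signal. The next components then look like noise and are discarded in turn. The LH-distance keeps $W$ fixed, so this feedback does not arise.

## 5. Extension to Other Distances

Let $\varphi$ be continuous and nondecreasing on $[0,\infty)$, with $0\le\varphi(x)\le x$. Consider

$$\mathrm{MSC}_\varphi(\delta)=n\operatorname{tr}\varphi(B_\delta^*)+\alpha\,\mathrm{df}(\delta).$$

The LR-, BNP- and ML-distances correspond to $\varphi(x)=\log(1+x)$, $\psi(x)$ and $\log(1+x)-\psi(x)$, respectively. The next result holds in finite samples (see Appendix A.8).

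**Theorem 4.** *Consider a rule that minimizes $\mathrm{MSC}_\varphi$ globally.*

(1) *Let $\alpha\ge2$ and $\rho=(n-k-p-2)/n>0$. For every $x\ge0$ with $\varphi(x)\le\alpha\rho\kappa/8$,*

$$\mathrm{MRR}\ge\frac{\rho x}{512\kappa}-2.$$

(2) *For the BNP-distance and any $\alpha>0$, $\mathrm{MRR}$ is infinite if $\alpha kp>n$ and finite if $\alpha kp<n$.*

Suppose that $\varphi(x)/x\to0$ as $x\to\infty$, as it does for the three distances above. Taking $x$ to be an arbitrary multiple of $\kappa$ in (1) shows that $\mathrm{MRR}\to\infty$ when $\kappa\to\infty$ with $\rho$ bounded away from zero. Sublinear growth of the distance is thus enough to cause the failure.

Part (2) applies at ordinary sample sizes. In the simulations of Ohishi (2020), $\alpha kp>n$ holds in every setting except $(p,k,\alpha)=(5,0.1n,2)$.

## Appendix

### A.1. Proof of Lemma 1

The transformation does not change $\omega_j$. By (F1), the law of the transformed data therefore has the following density with respect to the original law:

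$$\ell_s=s^{-p-A\nu/2}\exp\left\{\tfrac12\left(\|z_j-\gamma_j\|^2-\|z_j/s-\gamma_j\|^2+\chi_j-s^{-A}\chi_j\right)\right\}.$$

The hypothesis gives $\mathrm E[\delta_j\ell_s]\ge s^{-2}\mathrm E[\delta_j]$ for $s\ge1$, with equality at $s=1$. Since $\delta_j$ is bounded, we may differentiate these normal and gamma densities under the integral sign. The right derivatives at $s=1$ satisfy

$$\mathrm E\left[\delta_j\left\{z_j'u_j-p+\tfrac A2(\chi_j-\nu)\right\}\right]\ge-2\,\mathrm E[\delta_j].$$

This is the assertion. ∎

### A.2. Proof of Theorem 1

Let $\chi\sim\chi_\nu^2$. If $a(\cdot)\ge0$, $a(x)/x$ is nonincreasing and $f$ is nondecreasing, then

$$\mathrm E[a(\chi)f(\chi)]\le\mathrm E[a(\chi)]\,\mathrm E[f(\chi^2_{\nu+2})]. \tag{A.1}$$

This is Chebyshev's association inequality under the size-biased law of $\chi$, which is $\chi^2_{\nu+2}$.

For both criteria, $\lambda\le p/m$ and $\lambda$ is nondecreasing in every $q_l$. The map $T_{j,s}^0$ multiplies $q_j$ by $s^2$ and fixes the other $q_l$. Hence Lemma 1 applies with $A=0$.

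Increasing $\chi_j$ with $(Z,W_j)$ fixed increases $W$, so no $q_l$ increases. Thus $\delta_j/\chi_j=\min\{1/\chi_j,\lambda/\|z_j\|^2\}$ is nonincreasing in $\chi_j$. By (A.1),

$$\mathrm E[\delta_j^2\|z_j\|^2]\le\frac pm\,\mathrm E[\delta_j\chi_j]\le\frac{p(\nu+2)}m\,\mathrm E[\delta_j].$$

Since $\nu+2=m-p+3$, the $j$th term of (2.1) is at most $\{p(m-p+3)/m-2(p-2)\}\mathrm E[\delta_j]$. This is negative for $p\ge4$.

Now let $p\le3$, and let $\|\gamma_j\|\to\infty$ for all $j\ge2$. Then $\delta_jz_j\to0$ for $j\ge2$, and $\delta_1\to\min\{1,a/\|z_1\|^2\}$ with $a=p\chi_1/m$. Fatou's lemma and Stein's identity give

$$\sup R-kp\ge\mathrm E\left[\frac{a^2-2(p-2)a}{\|z_1\|^2};\ \|z_1\|^2>a\right]+\mathrm E\left[\|z_1\|^2-2p;\ \|z_1\|^2\le a\right].$$

As $\|\gamma_1\|\to\infty$, the event $\|z_1\|^2\le\max\{a,\|\gamma_1\|^2/4\}$ has exponentially small probability. Hence the right side, multiplied by $\|\gamma_1\|^2$, tends to

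$$\mathrm E[a^2-2(p-2)a]=\frac{p\nu}m\left\{\frac{p(m-p+3)}m-2(p-2)\right\}>0.$$

The rule is therefore not minimax. ∎

### A.3. Proof of Lemma 3

Fix $j$ and $s>1$, and mark quantities computed from the transformed data with a tilde. Put $r=\|z_j\|$, $\chi=\chi_j$, $\tilde\chi=s^A\chi$, $v=\delta_jr$ and $\tilde v=\tilde\delta_jsr$. We must show that $\tilde v\ge v/s$. By (4.3), $v^2\le A\chi/2$. Therefore

$$\tilde\chi-\chi>A\chi\log s\ge v^2(1-s^{-2}). \tag{A.2}$$

*Global minimizers.* We use an exchange argument of the kind familiar from monotone comparative statics (Topkis, 1978). For $a>0$, let

$$\Phi(a)=\min_{\delta_l\in[0,1],\ l\ne j}\left\{\log\Big|W_j+a\omega_j\omega_j'+\sum_{l\ne j}\delta_l^2z_lz_l'\Big|-\alpha c\sum_{l\ne j}\delta_l\right\}.$$

The determinant is a positive affine function of $a$ with positive slope. Thus $\Phi$ is an attained minimum of strictly concave functions, and so is strictly concave. It is the same function for both data sets.

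The number $v$ minimizes $\Phi(\chi+x^2)-\alpha cx/r$ on $[0,r]$, and $\tilde v$ minimizes $\Phi(\tilde\chi+x^2)-\alpha cx/(sr)$ on $[0,sr]$. Suppose that $s\tilde v<v$. Comparing $v$ with $s\tilde v$ in the first problem, and $\tilde v$ with $v/s$ in the second, gives

$$\frac{\Phi(\chi+v^2)-\Phi(\chi+s^2\tilde v^2)}{v^2-s^2\tilde v^2}\le\frac{\alpha c}{r(v+s\tilde v)}\le\frac{\Phi(\tilde\chi+v^2/s^2)-\Phi(\tilde\chi+\tilde v^2)}{v^2/s^2-\tilde v^2}.$$

By (A.2), each endpoint of the chord on the right is larger than the corresponding endpoint of the chord on the left. This contradicts strict concavity.

*The iteration from $0_k$.* Let $\delta^{(i)}$ be the iterates for the original data, and put $V^{(i)}=V_{\delta^{(i)}}$. Let $\tilde V$ be the matrix belonging to the limit $\tilde\delta$ for the transformed data. We have $V^{(0)}=W\preceq\tilde V$. If $V^{(i)}\preceq\tilde V$, then (4.1) gives

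$$\tilde\delta_l\ge\delta_l^{(i+1)}\quad(l\ne j),\qquad \tilde\delta_j\ge s^{-2}\delta_j^{(i+1)}.$$

Put $x=r\delta_j^{(i+1)}\le v$. By (A.2), $\tilde\chi+\tilde v^2\ge\tilde\chi+x^2/s^2\ge\chi+x^2$. Hence $V^{(i+1)}\preceq\tilde V$. The displayed inequalities thus hold for all $i$, and we let $i\to\infty$. ∎

### A.4. Proofs of Proposition 1 and Corollary 1

The ratio $\delta_j^0/\chi_j$ is nonincreasing in $\chi_j$. Also, $\mathrm E[(\chi^2_{\nu+2}-\nu)^2]=2\nu+8\le2n$ when $p\ge3$. By (4.3) and (A.1),

$$\mathrm E[\delta_j(\chi_j-\nu)]\le L\,\mathrm E[\delta_j^0(\chi_j-\nu)_+]\le L\sqrt{2n}\,\mathrm E[\delta_j].$$

Proposition 1 now follows from Lemmas 1 and 3.

The same inequality and (4.3) give $\mathrm E[\delta_j^2\|z_j\|^2]\le\beta Lc(\nu+L\sqrt{2n})\mathrm E[\delta_j]$. Hence the $j$th term of (2.1) is at most

$$\left\{\beta Lp\left(\nu/n+3L\sqrt{2/n}\right)-2(p-2)\right\}\mathrm E[\delta_j].$$

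Under the condition of Corollary 1 this is negative, since $\nu<n$. In the special case stated for AIC, $L\le20/19$ and $L(1+3L\sqrt{2/n})<6/5\le2(p-2)/p$. ∎

### A.5. Proof of Theorem 2 (1)

Choose $\kappa_0\in(\limsup\kappa,\kappa_\alpha)$, take $n$ so large that $\kappa\le\kappa_0$, and put $L=e^{\alpha\kappa_0}$. By (4.4) and continuity, there is $b\in(\beta,2)$ such that

$$g(d):=\frac{b-d}{1+\kappa_0d(b-d)}-(\beta-d)=\frac{b-\beta-\kappa_0d(\beta-d)(b-d)}{1+\kappa_0d(b-d)}$$

has a positive minimum on $[0,1]$. Below, $C$ denotes constants that depend only on $(\alpha,\kappa_0,b)$.

Let $\xi_j=u_j'\gamma_j/\|\gamma_j\|$, with $\xi_j=0$ if $\gamma_j=0$. Define

$$\epsilon=\Big\|\frac Wn-I_p\Big\|+\frac{\|U\|}{\sqrt n}+\Big(\frac1n\sum_j\xi_j^2\Big)^{1/2}+\frac1n\sum_j\left|\|u_j\|^2-p\right|.$$

The last two terms have expectations at most $\sqrt{k/n}$ and $\kappa_0\sqrt{2/p}$. Together with (F2), this shows that $\epsilon\to0$ in probability, uniformly in $\Gamma$.

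*Step 1: a deterministic bound.* We show that there is a constant $\epsilon_0\in(0,1/2]$ such that $\epsilon\le\epsilon_0$ implies

$$\sum_j\delta_j^2\|z_j\|^2\le bp\sum_j\delta_j. \tag{A.3}$$

Put $y=\|\Delta Z\|_F^2/n$ and $y_0=\|\Delta\Gamma\|_F^2/n$, so that (A.3) reads $y\le bt_1$. By Lemma 2, $y\le(1+\epsilon)\operatorname{tr}B_\delta^*\le C$. Since $\|U\|_F^2/n\le\kappa_0+\epsilon$, we also have $y_0\le C$. Expanding $\|\gamma_j+u_j\|^2$ and using the Cauchy–Schwarz inequality gives

$$|y-y_0-t_2|\le2\epsilon\sqrt{y_0}+\epsilon\le C\epsilon,\qquad t_2\ge t_1^2/\kappa_0. \tag{A.4}$$

Let $\bar\psi(x)=x-\psi(x)$. On $[0,\infty)$ this function is increasing, $1$-Lipschitz and superadditive, and $(d/dx)\bar\psi(x^2)\le2x^2$. Let $a_i$ and $a_{0i}$ be the ordered singular values of $\Delta Z/\sqrt n$ and $\Delta\Gamma/\sqrt n$. Weyl's inequality gives $|a_i-a_{0i}|\le\epsilon$. Hence

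$$\sum_i\bar\psi(a_i^2)\le\sum_i\bar\psi(a_{0i}^2)+2\epsilon y\le\bar\psi(y_0)+C\epsilon.$$

The $i$th eigenvalue of $B_\delta^*$ is at least $a_i^2/(1+\epsilon)$. Lemma 2 and (A.4) therefore yield

$$\beta t_1\ge\sum_i\psi(a_i^2)-\epsilon y\ge y-\bar\psi\left((y-t_1^2/\kappa_0)_+\right)-C\epsilon.$$

The right side is nondecreasing in $y$.

Suppose that $y>bt_1$, and put $d=t_1/\kappa_0\in(0,1]$. Replacing $y$ by $bt_1$ gives

$$\beta t_1\ge t_1d+\psi\left(t_1(b-d)\right)-C\epsilon.$$

This says that $t_1g(d)\le C\epsilon$, so $t_1\le C\epsilon$. On the other hand, $\psi$ is subadditive, so Lemma 2 gives

$$\beta t_1\ge\psi(\operatorname{tr}B_\delta^*)\ge\frac{bt_1}{1+\epsilon+bt_1}.$$

Since $t_1>0$, we obtain $b\le\beta(1+C\epsilon)$. This is impossible when $\epsilon_0$ is small, which proves (A.3).

*Step 2: the exceptional event.* Let $\mathcal B=\{\epsilon>\epsilon_0\}$. The gain over the LS estimator vanishes for large signals, so the contribution of $\mathcal B$ must be bounded relative to $\mathrm E[\delta_j]$.

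Let $K$ be a Poisson variable with mean $\|\gamma_j\|^2/2$. For $p\ge8$, the mixture representation of the noncentral chi-squared law gives

$$\mathrm E\|z_j\|^{-4}=\mathrm E\left[\frac1{(p+2K-2)(p+2K-4)}\right]\le\min\left\{\frac4{p^2},\frac1{\|\gamma_j\|^4}\right\}.$$

By (4.3), (F1) and the Cauchy–Schwarz inequality,

$$\mathrm E[\delta_j^2\|z_j\|^2;\mathcal B]\le(\beta Lc)^2\,\mathrm E\left[\frac{\chi_j^2}{\|z_j\|^2};\mathcal B\right]\le\frac{Cp^2\,\mathrm P(\mathcal B)^{1/2}}{p+\|\gamma_j\|^2}.$$

For large $n$, the event $\{\chi_j\ge n/2,\ \|z_j\|^2\le2(p+\|\gamma_j\|^2)\}$ has probability at least $1/4$. Hence $\mathrm E[\delta_j]\ge\mathrm E[\delta_j^0]\ge p/\{16(p+\|\gamma_j\|^2)\}$, and

$$\mathrm E[\delta_j^2\|z_j\|^2;\mathcal B]\le Cp\,\mathrm P(\mathcal B)^{1/2}\,\mathrm E[\delta_j].$$

*Step 3: conclusion.* Inserting both steps and Proposition 1 into (2.1) gives

$$R-kp\le p\left\{b-2+C\,\mathrm P(\mathcal B)^{1/2}+\frac4p+\frac C{\sqrt n}\right\}\sum_j\mathrm E[\delta_j].$$

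The expression in braces tends to $b-2<0$, uniformly in $\Gamma$ and in the rule. ∎

### A.6. Proof of Theorem 2 (2)

*Step 1: choice of constants.* Let $d$ attain the maximum in (4.4). The cubic there has derivative $-1$ at $1$, so $0<d<1$. Evaluating the cubic at $\beta/2$ shows that $\kappa_\alpha\le8/(3\beta^2)<27/(8\beta^2)$. Moreover,

$$\frac d{\beta-d}-\kappa_\alpha d^2=\frac d{2-d}.$$

We can therefore choose $\kappa_1\in(\kappa_\alpha,\liminf\kappa)$ and $\theta>0$ with

$$\kappa_1<\frac{27}{8\beta^2},\qquad \frac1\theta=\frac d{\beta-d}-\kappa_1d^2<\frac d{2-d}.$$

The last inequality means that $(1-d)^2+\theta d^2>1$.

The number $d$ is the only solution in $[0,1]$ of

$$x=f(\kappa_1x^2),\qquad f(t)=\min\left\{1,\frac\beta{1+\theta/(1+\theta t)}\right\}. \tag{A.5}$$

To see this, put $h(x)=x+\theta x/(1+\kappa_1\theta x^2)-\beta$. A solution has either $h(x)=0$, or $x=1$ and $h(1)\le0$. We have $h(\beta)>0$. For $x<\beta$, the sign of $h(x)$ is that of $x/(\beta-x)-\kappa_1x^2-1/\theta$. This function vanishes at $d$. It is strictly increasing because $2\kappa_1x(\beta-x)^2\le8\kappa_1\beta^3/27<\beta$.

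*Step 2: removal of the extra rows.* Let $k_1=\lfloor\kappa_1n/p\rfloor$, so that $k_1\le k$ for large $n$ and $ck_1\to\kappa_1$. Take $\gamma_j=\sqrt{\theta p}\,e_1$ for $j\le k_1$ and $\gamma_j=Te_1$ for $j>k_1$. Let $\mathcal S$ be the set of solutions of (4.1) formed from the first $k_1$ rows alone, with the same $W$ and $c$.

Fix $(n,U,W)$ and let $T\to\infty$. Along any subsequence on which the loss is bounded, $V_\delta$ is bounded. Then (4.1) forces $\delta_jz_j\to0$ for $j>k_1$, and every limit point of $(\delta_1,\dots,\delta_{k_1})$ lies in $\mathcal S$. By Fatou's lemma,

$$\liminf_{T\to\infty}R\ge(k-k_1)p+\mathrm E\left[\min_{\delta\in\mathcal S}\sum_{j\le k_1}\|u_j-\delta_jz_j\|^2\right]. \tag{A.6}$$

*Step 3: the remaining rows.* By (F2), the matrix $V_\delta$ formed from the first $k_1$ rows satisfies

$$V_\delta/n=I_p+\theta t_2e_1e_1'+o_P(1)$$

in operator norm, uniformly in $\delta\in[0,1]^{k_1}$. Thus, uniformly in $j\le k_1$ and $\delta$,

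$$\frac{z_j'V_\delta^{-1}z_j}c=\{1+o_P(1)\}\left\{\frac{\|z_j\|^2-z_{j1}^2}p+\frac{z_{j1}^2/p}{1+\theta t_2}\right\}.$$

These rows are identically distributed, with $(\|z_j\|^2-z_{j1}^2)/p\to1$ and $z_{j1}^2/p\to\theta$ in probability. Uniformly on $\mathcal S$, it follows that $k_1^{-1}\sum_j|\delta_j-f(t_2)|=o_P(1)$, and hence that $t_2=\kappa_1f(t_2)^2+o_P(1)$. By continuity and the uniqueness in (A.5), $f(t_2)=d+o_P(1)$.

Consequently, the minimum in (A.6), divided by $n$, converges in probability to $\kappa_1\{(1-d)^2+\theta d^2\}>\kappa_1$. Since $k_1p/n\to\kappa_1$, Fatou's lemma shows that the right side of (A.6) exceeds $kp$ for all large $n$. ∎

### A.7. Proof of Theorem 3

Since $\kappa\le\min\{k,p\}$, both $k$ and $p$ tend to infinity. Constants $C$ may depend on the fixed numbers chosen below, but not on $n$, $\Gamma$ or the rule.

*Lower bounds.* Fix $a>0$ and $\eta\in(0,1)$, and take

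$$\gamma_j=\left\{\eta p\,e^{(j-1)ac}\right\}^{1/2}e_1\qquad(j=1,\dots,k).$$

Let $\delta$ be any solution of (4.1), and put $w=n+\|\Delta Ze_1\|^2$. For $\tau\in(0,1)$, consider the event

$$\lambda_{\min}(W)\ge\tau n+\frac\tau{1-\tau}\|U\|^2. \tag{A.7}$$

By (F2), its probability tends to one for some fixed $\tau>0$ in case (1), and for every fixed $\tau<1$ in case (2).

For $v\in\mathbb R^p$ we have $\Delta Zv=v_1\Delta Ze_1+\Delta U(v-v_1e_1)$. Apply the inequality $\|x+y\|^2\ge\tau\|x\|^2-\tau\|y\|^2/(1-\tau)$ to this sum. On (A.7), we obtain

$$V_\delta\succeq\tau\operatorname{diag}(w,n,\dots,n). \tag{A.8}$$

Call row $j$ good if $\|u_j\|^2\le(1+\eta)p$ and $|z_{j1}^2/\gamma_{j1}^2-1|\le\eta$. Each row fails to be good with probability at most $Ce^{-p/C}$. Since $ck=\kappa\le p$, the number of rows that are not good is $o_P(1/c)$. Put

$$x_j=\frac{\eta n\,e^{(j-1)ac}}w\quad(j=1,\dots,k+1),\qquad H(x)=\left[\min\left\{1,\frac{\tau\beta}{(1+\eta)(1+x)}\right\}\right]^2.$$

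For a good row, (4.1) and (A.8) give $\delta_j^2\ge H(x_j)$, and we also have $z_{j1}^2/w\ge(1-\eta)cx_j$. The function $H$ is nonincreasing, $xH(x)\le\beta^2$, and $x_{j+1}-x_j\le ac\,e^{ac}x_j$. Therefore

$$1>\sum_j\frac{\delta_j^2z_{j1}^2}w\ge(1-\eta)c\sum_{j=1}^kx_jH(x_j)-o_P(1)\ge\frac{(1-\eta)e^{-ac}}a\int_{x_1}^{x_{k+1}}H(x)\,dx-o_P(1).$$

Note that $x_1\le\eta$. Suppose that a constant $K>\eta$ satisfies

$$\liminf\,(1-\eta)e^{-ac}\int_\eta^KH(x)\,dx>a. \tag{A.9}$$

Then $x_{k+1}<K$ with probability tending to one, that is, $w>\eta ne^{a\kappa}/K$. The loss is at least $\|\Delta Ze_1\|^2/2-\|Ue_1\|^2$. Hence $R/(kp)\ge e^{a\kappa}/(C\kappa)$ for large $n$.

In case (1), condition (A.9) holds with $K=1$ and all small $a$. In case (2), we have $c\to0$ and

$$\int_0^\infty\left[\min\left\{1,\frac\beta{1+x}\right\}\right]^2dx=2\beta-1=\alpha-1.$$

So (A.9) holds for any given $a<\alpha-1$ once $\eta$ is small, $\tau$ is near one and $K$ is large. This proves both lower bounds.

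*Upper bounds.* For every rule,

$$R\le2kp+2\,\mathrm E\left[\|W\|\operatorname{tr}B_\delta^*\right], \tag{A.10}$$

and (F2) gives $\mathrm E\|W\|^2\le Cn^2$. Lemma 2 now yields the upper bound in (1).

For (2), it suffices to bound $\operatorname{tr}B_\delta^*$ at a global minimizer, because the smallest solution of (4.1) lies below it. Fix an integer $J\ge2$, and put

$$\eta=1/J,\qquad r=\lceil\alpha\kappa/\log(1+\eta)\rceil,\qquad M=\max\{k,p\}.$$

Then $r=o(\min\{k,p\})$. Let $\Lambda_r(\cdot)$ denote the squared Frobenius distance to the matrices of rank at most $r$. For $S\subseteq\{1,\dots,k\}$, let $Z_S$ and $\Gamma_S$ consist of the rows indexed by $S$. We claim that, outside an event of probability at most $Ce^{-M/C}$,

$$\|W\|\le(1+\eta)n\quad\text{and}\quad\Lambda_r(Z_S)\ge|S|p-4\eta kp\ \text{ for all }S. \tag{A.11}$$

The first inequality follows from (F2). For the second, fix $S$. Multiply $Z_S$ on the left by a nonrandom orthogonal matrix that leaves $\Gamma_S$ with at most $p$ nonzero rows. Split the rows into $J$ groups, each containing at most $\lceil p/J\rceil$ rows with nonzero mean. Multiply each group on the right by a nonrandom matrix with $p-\lceil p/J\rceil$ orthonormal columns that annihilates its mean.

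The resulting blocks $U_1,\dots,U_J$ are independent standard normal matrices with $\|U_i\|\le\|U\|$. The same operations turn a matrix of rank at most $r$ into blocks of rank at most $r$, and they do not increase the total squared Frobenius norm. Hence

$$\Lambda_r(Z_S)\ge\sum_i\Lambda_r(U_i)\ge\sum_i\|U_i\|_F^2-Jr\|U\|^2.$$

For $p\ge J$, the last sum is a chi-squared variable with between $|S|p-2\eta kp$ and $kp$ degrees of freedom. By (F3), the probability that it is below $|S|p-3\eta kp$ for some $S$ is at most $2^ke^{-\eta^2kp/4}$. By (F2), $\|U\|^2\le9M$ except with probability $e^{-M/2}$, and $9JrM=o(kp)$. This proves the claim.

Assume (A.11). Let $\Pi$ be a projection of rank $r$ with $\Lambda_r(\Delta Z)=\|\Delta Z(I_p-\Pi)\|_F^2$, and let $S=\{j:\|(I_p-\Pi)z_j\|^2<p\}$. Then

$$\Lambda_r(\Delta Z)-p\sum_j\delta_j^2\ge\sum_{j\in S}\left\{\|(I_p-\Pi)z_j\|^2-p\right\}\ge-4\eta kp.$$

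Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $B_\delta^*$. By (4.2), $\lambda_i\le\eta$ for $i>r$. Therefore

$$\sum_{i>r}\log(1+\lambda_i)\ge\frac1{1+\eta}\sum_{i>r}\lambda_i\ge\frac{\Lambda_r(\Delta Z)}{(1+\eta)^2n}\ge t_2-6\eta\kappa.$$

Since $\alpha x-x^2\le\alpha-1$ on $[0,1]$, inequality (4.2) now gives

$$\log\Big(1+\sum_{i\le r}\lambda_i\Big)\le\alpha t_1-t_2+6\eta\kappa\le(\alpha-1+6\eta)\kappa,\qquad\sum_{i>r}\lambda_i\le2\alpha\kappa.$$

By Lemma 2, the exceptional event contributes at most $Cn\,e^{\alpha\kappa-M/C}$ to (A.10). This is $o(n)$ because $\kappa=o(M)$. Thus $\limsup\kappa^{-1}\log\mathrm{MRR}\le\alpha-1+6\eta$, and we let $J\to\infty$. ∎

### A.8. Proof of Theorem 4

Take $\gamma_j=Te_1$ for all $j$, and put $\bar\delta=k^{-1}\sum_j\delta_j$. The loss in the first response alone gives

$$R\ge\tfrac12kT^2\,\mathrm E[\bar\delta^2]-k. \tag{A.12}$$

Let $G=ZW^{-1}Z'$, and let $G_0$ be the same matrix computed from the last $p-1$ responses ($G_0=0$ if $p=1$). The matrix $G_0$ does not depend on $T$, and $G-G_0$ is positive semidefinite of rank at most one. For $d\in[0,1]$, interlacing of eigenvalues gives

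$$\operatorname{tr}\varphi(B^*_{d1_k})\le\varphi(d^2\operatorname{tr}G)+d^2\operatorname{tr}G_0.$$

Comparing the minimizer with $d1_k$ and using $\varphi\ge0$, we obtain

$$\alpha\kappa\bar\delta\ge\alpha\kappa d-\varphi(d^2\operatorname{tr}G)-d^2\operatorname{tr}G_0. \tag{A.13}$$

For (1), we may assume that $x\ge\rho\kappa$, since otherwise the bound is negative. Choose $T$ by $x=\rho\kappa(1+T^2/p)$, and take $d=\rho/2$. The mean of an inverse Wishart matrix gives $\mathrm E[\operatorname{tr}G]=x/\rho^2$ and $\mathrm E[\operatorname{tr}G_0]\le\kappa/\rho$. By Markov's inequality, with probability at least $1/4$ we have both $d^2\operatorname{tr}G\le x$ and $d^2\operatorname{tr}G_0\le\rho\kappa/2$. On this event, (A.13) and $\alpha\ge2$ give $\bar\delta\ge\rho/8$. By (A.12),

$$\frac R{kp}\ge\frac{\rho^2T^2}{512p}-1\ge\frac{\rho x}{512\kappa}-2.$$

For (2), first let $\alpha\kappa>1$ and take $d=1$. The event $\operatorname{tr}G_0\le(\alpha\kappa-1)/2$ has a positive probability that does not depend on $T$. On this event, (A.13) and $\varphi<1$ give $\bar\delta\ge(\alpha\kappa-1)/(2\alpha\kappa)$. By (A.12), $R\to\infty$ as $T\to\infty$.

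Finally, let $\alpha\kappa<1$. Comparison with $0_k$ gives $\psi(\operatorname{tr}B_\delta^*)\le\operatorname{tr}\psi(B_\delta^*)\le\alpha\kappa$. Hence $\operatorname{tr}B_\delta^*\le\alpha\kappa/(1-\alpha\kappa)$, and the risk is bounded by (A.10). ∎
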